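# Greedy First-order Methods beyond the Euclidean Norm: Exact Complexity in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drori and Taylor showed that minimizing over the span of past gradients is exactly optimal for both non-smooth and smooth convex minimization in Euclidean space. We ask whether this survives a change of norm. The direct extension, which spans the past steepest descent directions, fails in $\ell_p$ for every $p\ne2$: its worst-case error does not tend to zero on Lipschitz functions, and it does not accelerate on smooth ones. A second extension, identical to the first in Euclidean space, is exactly minimax optimal on Lipschitz functions for every $1<p<\infty$ and every number of iterations. We compute the minimax risk by a scalar recursion, show that randomization does not lower it, and attain it without any search. On smooth and Hölder-smooth functions, the same greedy method is optimal among deterministic methods up to an absolute constant.

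## 1 Introduction

The guarantees of a first-order method depend on the norm in which distances and regularity are measured. For the Euclidean norm, several basic classes of convex problems are understood completely: the best worst-case error after $N$ steps in high dimension is known exactly. For the other $\ell_p$ norms, the classical theory gives only its order of magnitude.

Drori and Taylor [7] derived the optimal Euclidean methods from one conceptual scheme, the *greedy first-order method* (GFOM), which minimizes the objective over the span of all previous gradients. It has no parameters, and it is exactly optimal on Lipschitz functions and on smooth functions. Their *subspace-search elimination procedure* (SSEP) converts it into practical methods with the same guarantees.

The definition of GFOM uses the Euclidean structure in one place only, where gradients are treated as directions of motion. This suggests the question studied here:

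> *Is the optimality of the greedy method a Euclidean phenomenon?*

The answer depends on how gradients are turned into directions. If they are converted one at a time, the Euclidean guarantees break down. If they are converted together, exact optimality on Lipschitz functions holds in every $\ell_p$ with $1<p<\infty$, and the analysis determines the exact complexity of that class.

### 1.1 Related works

#### 1.1.1 Links with greedy and level methods

Our first extension of GFOM is the Chebyshev greedy algorithm [19] with the unit sphere as dictionary. It has an $O(1/N)$ guarantee on smooth functions. Other ways of accelerating steepest descent in $\ell_p$ are studied in [1].

Our second extension uses a direction of common descent for all past gradients, as Wolfe's conjugate subgradient method [21] does in the Euclidean case. Its analysis follows the minimum-norm points of nested polyhedra, an idea taken from level methods [3, 11].

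#### 1.1.2 Links with complexity bounds

The Euclidean minimax risk is $MR/\sqrt{N+1}$ for $M$-Lipschitz functions with a minimizer within distance $R$ [9]. Exact Euclidean values for smooth and strongly convex classes appear in [6, 8, 20].

For Lipschitz functions in $\ell_p$, the order is $N^{-1/\max\{p,2\}}$ [13], also for randomized methods [4]. We are not aware of an exact value, or of a sharp leading constant, for any $p\in(1,\infty)$ other than $2$. In particular, for $p<2$ the guarantee of mirror descent contains a factor $(p-1)^{-1/2}$ that is absent from these lower bounds.

For smooth functions, the upper bounds of [12] were nearly matched by Guzmán and Nemirovski [10]. Their lower bounds lose a factor $\min\{p,\log N\}$ for $p\ge2$ and a factor $\log N$ for $p<2$. Ours are tight uniformly in $p$ and $N$, but need a larger dimension.

#### 1.1.3 Links with martingale inequalities

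The connection between mirror descent and martingale inequalities is well known in online learning [18]. Our leading constants correspond to those in the moment inequalities of Rio [17] and Pinelis [16]. We build hard instances from a product martingale and hide them by the standard random resisting-oracle argument (see, e.g., [5]). The counterexample of Section 3.1 adapts Opial's example [15] on weak convergence in $L_p$.

### 1.2 Paper organization and main contributions

Section 2 defines numbers $\rho_N=\rho_N(p)$ by a scalar recursion. They satisfy

$$
\rho_N\sim\frac1{\sqrt{(p-1)N}}\ \ (p<2),\qquad \rho_N=\frac1{\sqrt{N+1}}\ \ (p=2),\qquad \rho_N\sim\frac1{(\beta_pN)^{1/p}}\ \ (p>2),
$$

with an explicit $\beta_p\in(0,1)$. Section 3 analyzes the two greedy methods. Section 4 eliminates the searches in the non-smooth case, and Section 5 proves the lower bounds. For $p\neq2$ and unrestricted dimension, the worst-case errors are as follows.

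| | $M$-Lipschitz | $L$-smooth |
|---|---|---|
| Greedy, steepest descent rule | $\Theta_p(MR)$ | $\Theta_p(LR^2/N)$ |
| Greedy, common descent rule | exactly $\rho_NMR$ | $\Theta(\rho_N^2LR^2/N)$ |
| Best deterministic method, searches allowed | exactly $\rho_NMR$ | $\Theta(\rho_N^2LR^2/N)$ |

The constants in $\Theta_p$ depend on $p$, and those in $\Theta$ are absolute.

### 1.3 Notations

Throughout, $1<p<\infty$ and $1/p+1/q=1$. Unless stated otherwise, $\|\cdot\|$ is the $\ell_p$ norm on $\mathbb R^d$ and $\|\cdot\|_*$ is its dual, the $\ell_q$ norm. We write $t^{\langle r\rangle}=\operatorname{sign}(t)|t|^r$, applied coordinatewise to vectors.

The starting point is $x_0=0$. We denote a minimizer of $f$ by $x_*$, the optimal value by $f_*$, a subgradient by $f'(x)$, and the error of an iterate by $\epsilon_k=f(x_k)-f_*$. The random variables that we construct take finitely many values, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

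## 2 Basic definitions

Let $\mathcal C_M$ be the class of convex $f:\mathbb R^d\to\mathbb R$ whose subgradients satisfy $\|f'(x)\|_*\le M$. For $0<\nu\le1$, let $\mathcal H_{\nu,L}$ be the class of differentiable convex functions with $\|f'(x)-f'(y)\|_*\le L\|x-y\|^\nu$. The smooth case is $\nu=1$. Every $f\in\mathcal H_{\nu,L}$ satisfies

$$
f(y)\le f(x)+\langle f'(x),y-x\rangle+\tfrac{L}{1+\nu}\|y-x\|^{1+\nu}.\tag{1}
$$

**Definition 1.** An *$(\mathcal F,R)$-input* is a function of the class $\mathcal F$ that has a minimizer with $\|x_*\|\le R$.

Our lower bounds hold in a model that makes subspace searches free.

**Definition 2.** A deterministic *$N$-step search method* chooses vectors $y_0,\dots,y_N\in\mathbb R^d$ one at a time. After choosing $y_k$, it learns $f(x)$ and $\partial f(x)$ for all $x\in W_k:=\operatorname{span}\{y_0,\dots,y_k\}$. Its *error* is $\inf_{W_N}f-f_*$. A randomized search method is a deterministic one drawn at random, independently of $f$.

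A first-order method that queries arbitrary points $y_0,\dots,y_{N-1}$ and returns $y_N$ defines a search method whose error is at most $f(y_N)-f_*$.

The Euclidean analysis rests on the identity $t^2=1+2(t-1)+(t-1)^2$. In $\ell_p$ we replace it by a family of inequalities, and choose a different member at each iteration.

**Definition 3.** A triple $(a,b,c)\in[0,1]^2\times\mathbb R$ is *admissible* if

$$
|t|^p\ \ge\ a\big(1+p(t-1)\big)+b\,|t-c|^p\qquad\text{for all }t\in\mathbb R.\tag{2}
$$

Set $\sigma_0=1$ and

$$
\sigma_k=\max\{a\,\sigma_{k-1}+b:\ (a,b,c)\text{ admissible}\},\qquad \rho_k=\sigma_k^{-1/p}.\tag{3}
$$

We denote a maximizer in (3) by $(a_k,b_k,c_k)$.

Admissible triples will certify the upper bounds. The hard instances come from the dual description of (3). For a finitely valued random variable $Z$ and $s\ge0$, let

$$
D(Z)=\min_{c\in\mathbb R}\mathbb E|Z-c|^p,\qquad \mu(s)=\inf\{\mathbb E|Z|^p:\ \mathbb EZ=1,\ D(Z)\ge s\}.
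$$

**Lemma 1.** *The maximum in (3) is attained, and $\sigma_k=\sigma_{k-1}\,\mu(1/\sigma_{k-1})$.*

**Proposition 1.** *The sequence $\sigma_k$ is nondecreasing, and $\sigma_k/(k+1)$ is nonincreasing. Moreover:*

1. *If $p=2$, then $\rho_N=(N+1)^{-1/2}$.*
2. *If $p<2$, then $\rho_N\le(1+(p-1)N)^{-1/2}$.*
3. *If $p>2$, then $\rho_N\le(1+\beta_pN)^{-1/p}$, where*
$$
\beta_p=\inf_{t\ne1}\frac{|t|^p-1-p(t-1)}{|t-1|^p}\in(0,1).
$$

*In parts 2 and 3, the ratio of the two sides tends to $1$ as $N\to\infty$.*

**Example 1.** For $p=4$, the maximum in (3) can be restricted to the triples

$$
c=\frac{3(1+2u)}{1+8u+4u^2},\qquad a=u(1+2u)c^3,\qquad b=\frac u{1+u},\qquad \tfrac12\le u\le3.
$$

This gives $\rho_1\approx0.887$. Since $\beta_4=1/3$, we also have $\rho_N\sim(3/N)^{1/4}$. The classical hard instance $\max_i\pm x_i$ gives only $(N+1)^{-1/4}$, which is about $0.841$ for $N=1$.

Lemma 1, Proposition 1 and Example 1 are proved in Appendix A.

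We use (2) in vector form. For an admissible triple and all $z,v\in\mathbb R^d$,

$$
\|z\|^p\ \ge\ a\big(\|v\|^p+p\langle v^{\langle p-1\rangle},z-v\rangle\big)+b\,\|z-cv\|^p.\tag{4}
$$

This holds coordinate by coordinate. If $v_j\neq0$, take $t=z_j/v_j$ in (2) and multiply by $|v_j|^p$. If $v_j=0$, use $b\le1$.

## 3 Analysis of two greedy first-order methods

The following scheme makes sense for any norm.

> **Greedy method, with the steepest descent rule (S) or the common descent rule (C)**
>
> Input: a convex function $f$. Set $V_0=\{0\}$.
>
> For $k=0,1,\dots$:
>
> 1. Take $x_k\in\operatorname{argmin}_{V_k}f$ and a subgradient $g_k\in\partial f(x_k)$ that vanishes on $V_k$.
> 2. Choose a direction by one of the rules
> $$z_k\in\operatorname{argmin}\{\|z\|:\ \langle g_k,z\rangle\ge1\},\tag{S}$$
> $$z_k\in\operatorname{argmin}\{\|z\|:\ \langle g_i,z\rangle\ge1\text{ for all }i\le k\}.\tag{C}$$
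> 3. Set $V_{k+1}=V_k+\mathbb Rz_k$.

As in [7], we consider runs in which the minima in step 1 are attained. A suitable $g_k$ then exists by the optimality conditions. The errors are nonincreasing, so convexity gives

$$
\langle g_i,-x_*\rangle=\langle g_i,x_i-x_*\rangle\ge\epsilon_i\ge\epsilon_k\qquad(i\le k).\tag{5}
$$

Hence step 2 is feasible whenever $\epsilon_k>0$. If it is infeasible, $x_k$ is optimal and the method stays there.

For the Euclidean norm, both rules give GFOM. Indeed, by induction the gradients are orthogonal, (S) returns $g_k/\|g_k\|^2$, and (C) returns $\sum_{i\le k}g_i/\|g_i\|^2$. In either case $V_{k+1}=\operatorname{span}\{g_0,\dots,g_k\}$.

### 3.1 The steepest descent rule

We need a smooth substitute for a maximum of linear functions. The next lemma is proved in Appendix B and is used again in Section 5.

**Lemma 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Suppose that $\|z\|\le1$, and that $\|g_i\|_*\le1$ and $\langle g_i,z\rangle\ge\rho>0$ for $i=0,\dots,N$. Put*

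$$U_k=\{x:\ \langle g_j,x\rangle=0\text{ for }k\le j\le N\}.$$

*There is an $(\mathcal H_{\nu,L},R)$-input $f$ with the following properties.*

1. *On $U_k$, the value and gradient of $f$ are given by formulas that do not involve $g_{k+1},\dots,g_N$ or $z$.*
2. *For $x\in U_k$, the gradient $f'(x)$ is a positive multiple of a convex combination of $g_0,\dots,g_k$. It is a positive multiple of $g_k$ if, in addition, $\langle g_i,x\rangle\le-\rho R$ for all $i<k$.*
3. *On $U_N$ we have $f-f_*\ge\dfrac{L(\rho R)^{1+\nu}}{64(N+1)^\nu}$.*

The failure of rule (S) is not specific to $\ell_p$. Let $E$ be a nonzero finite-dimensional space whose norm is strictly convex and differentiable away from $0$. Let $\ell_p^m(E)$ denote $E^m$ with the norm $(\sum_j\|x^{(j)}\|_E^p)^{1/p}$.

**Theorem 1.** *Unless $p=2$ and $E$ is Euclidean, there is $\kappa=\kappa(p,E)>0$ such that the following hold in $\ell_p^m(E)$, for every $N$ and every $m\ge6N+9$.*

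1. *For each $\kappa'\in(0,\kappa)$, there is a $(\mathcal C_M,R)$-input on which every run with rule (S) has $\epsilon_N\ge\kappa'MR$.*
2. *There is an $(\mathcal H_{1,L},R)$-input on which every run with rule (S) has $\epsilon_N\ge\kappa^2LR^2/(64(N+1))$.*

*For $E=\mathbb R$, one can take $\kappa=|2^{p-1}-2|\big/\big(3^{1/p}(2^p+2)^{1/q}\big)$.*

*Proof.* Let $J$ be the gradient of $\frac1p\|\cdot\|_E^p$. It is odd and continuous, and $\langle Jw,w\rangle=\|w\|_E^p=\|Jw\|_{E^*}^q$. If $J$ were additive, it would be linear and $\|w\|_E^p$ would be a quadratic form. This is the excluded case. So there are $w_0,w_1,w_2\in E$ with

$$
\sum_tw_t=0,\qquad \frac13\sum_t\|w_t\|_E^p=1,\qquad \bar g:=\frac13\sum_tJw_t\ne0.
$$

Let $\kappa=\|\bar g\|_{E^*}$, and choose a unit vector $e\in E$ with $\langle\bar g,e\rangle=\kappa$. For $E=\mathbb R$, a multiple of $(2,-1,-1)$ gives the stated value.

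Padding with zeros, we may assume $m=3^s\ge2N+3$. Index the blocks by $\omega\in\mathbb F_3^s$. There are $(m-1)/2\ge N+1$ pairwise linearly independent linear forms on $\mathbb F_3^s$. Choose $\lambda_0,\dots,\lambda_N$ among them, and set

$$
v_i^{(\omega)}=m^{-1/p}w_{\lambda_i(\omega)},\qquad h_i^{(\omega)}=m^{-1/q}Jw_{\lambda_i(\omega)},\qquad z^{(\omega)}=m^{-1/p}e.
$$

For $i\neq j$, the pair $(\lambda_i,\lambda_j)$ is uniformly distributed on $\mathbb F_3^2$. Therefore

$$
\|v_i\|=\|h_i\|_*=\|z\|=1,\qquad\langle h_i,v_j\rangle=\mathbf 1_{i=j},\qquad\langle h_i,z\rangle=\kappa.
$$

For part 1, take $0<\gamma<(\kappa-\kappa')R/(N+1)$ and

$$
f(x)=M\max\Big\{\max_{i\le N}\big(\langle h_i,x\rangle-i\gamma\big),\,-\kappa R\Big\}.
$$

This function is minimized at $-Rz$. For part 2, take the function of Lemma 2 for the vectors $h_i$, with $\rho=\kappa$ and $\nu=1$.

We show by induction that $V_k=\operatorname{span}\{v_0,\dots,v_{k-1}\}$ for $k\le N$. Assume this for some $k$. In part 1, the minimum of $f$ on $V_k$ is attained and equals $-Mk\gamma$, and only pieces with $i\le k$ can be active at a minimizer. In part 2, we have $V_k\subset U_k$. The point $-\kappa R\sum_{i<k}v_i$ minimizes $f$ on $V_k$, because its gradient is a multiple of $h_k$.

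In both cases, at any minimizer, the selected subgradient is a positive multiple of a convex combination of $h_0,\dots,h_k$. It vanishes on $v_0,\dots,v_{k-1}$, so it is a positive multiple of $h_k$. Since the norm is strictly convex, rule (S) returns a positive multiple of $v_k$. This completes the induction, and both bounds follow at $k=N$. ∎

**Remark 1.** Both orders are exact. Inequality (5) gives $\epsilon_k\le R\|g_k\|_*$, which is at most $MR$ in the Lipschitz case. In the smooth case, (1) gives $\epsilon_{k+1}\le\epsilon_k-\|g_k\|_*^2/(2L)$, and hence the known bound $\epsilon_N\le2LR^2/(N+4)$.

### 3.2 The common descent rule

Consider a run with rule (C) in $\ell_p$, and let $\delta_k=\operatorname{dist}(z_k,V_k)$. Subtracting from $z_k$ its nearest point in $V_k$ gives a vector $w_k$ with

$$
w_k\in V_{k+1},\qquad\|w_k\|=\delta_k,\qquad\langle g_k,w_k\rangle\ge1.\tag{6}
$$

Thus a small $\delta_k$ means that the next subspace contains a steep direction. Large values cannot occur often.

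**Lemma 3.** *Suppose $\epsilon_n>0$. For every integer $m\ge0$, at most $m$ indices $k\le n$ satisfy $\delta_k>\rho_mR/\epsilon_n$.*

*Proof.* The feasible sets in (C) are nested and, by (5), contain $-x_*/\epsilon_n$. Hence

$$\|z_0\|\le\dots\le\|z_n\|\le R/\epsilon_n.$$

Optimality of $z_{k-1}$ gives $\langle z_{k-1}^{\langle p-1\rangle},z_k-z_{k-1}\rangle\ge0$. Since $cz_{k-1}\in V_k$, inequality (4) implies, for every admissible triple,

$$
\|z_k\|^p\ge a\|z_{k-1}\|^p+b\,\delta_k^p.\tag{7}
$$

Suppose that $\delta_{k_j}\ge\delta$ for indices $k_0<\dots<k_m\le n$. Then $\|z_{k_0}\|^p\ge\sigma_0\delta^p$. Applying (7) at $k=k_j$ with the triple $(a_j,b_j,c_j)$ gives $\|z_{k_j}\|^p\ge\sigma_j\delta^p$ by induction on $j$. For $j=m$, this yields $\delta\le\rho_mR/\epsilon_n$. ∎

**Theorem 2.** *In $\ell_p^d$, every run with rule (C) satisfies the following bounds for all $N$.*

1. *On a $(\mathcal C_M,R)$-input, $\epsilon_N\le\rho_NMR$.*
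2. *On an $(\mathcal H_{\nu,L},R)$-input, $\epsilon_N\le C\,\dfrac{L(\rho_NR)^{1+\nu}}{(N+1)^\nu}$, with $C=54^2$.*

*Proof.* We may assume $\epsilon_N>0$. For part 1, Lemma 3 with $m=n=N$ gives an index $k$ with $\delta_k\le\rho_NR/\epsilon_N$. By (6), $\delta_k\ge1/M$, and the bound follows.

For part 2, write $B_n=L(\rho_nR)^{1+\nu}/(n+1)^\nu$ and argue by induction on $N$. Let $m=\lfloor N/3\rfloor$. Since $N+1\le3(m+1)$, Proposition 1 gives $\rho_m\le3\rho_N$, so $B_m\le27B_N$. If $m=0$, then $\epsilon_N\le\epsilon_0\le B_0$ by (1), and we are done.

Let $m\ge1$ and $\Delta=\rho_mR$. There are at least $2m$ indices in $\{m,\dots,N-1\}$. By Lemma 3, at least $m$ of them satisfy $\delta_k\le\Delta/\epsilon_N$. For such an index and any $t>0$, compare $x_{k+1}$ with $x_k-tw_k/\delta_k$. By (1) and (6),

$$
\epsilon_k-\epsilon_{k+1}\ge\frac{t\,\epsilon_N}{\Delta}-\frac{Lt^{1+\nu}}{1+\nu}.
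$$

Take $t=54\Delta/m$ and sum over $m$ such indices. The left sides sum to at most $\epsilon_m$. Using $m+1\le2m$ and the induction hypothesis, we obtain

$$
\epsilon_N\le\frac{\epsilon_m}{54}+\frac{108^\nu}{1+\nu}B_m\le108\,B_m\le54^2B_N.\qquad∎
$$

## 4 Subspace-search elimination in $\ell_p$

The main observation behind SSEP is that one orthogonality condition per iteration suffices for the greedy guarantee. For Lipschitz functions, this remains true in $\ell_p$. Given points $x_k$ and subgradients $f'(x_k)$, write in this section

$$
g_k=\frac{f'(x_k)}M,\qquad s_0=g_0,\qquad s_k=a_ks_{k-1}+b_kg_k,\qquad v_k=s_k^{\langle q-1\rangle}.
$$

**Theorem 3.** *Let $f$ be a $(\mathcal C_M,R)$-input in $\ell_p^d$, and let $h=\rho_NR$. If $x_0=0$ and*

$$
\big\langle g_k,\ \sigma_kx_k-a_k\sigma_{k-1}x_{k-1}+h\,b_kc_k\,v_{k-1}\big\rangle=0,\qquad k=1,\dots,N,\tag{8}
$$

*then $f(x_N)-f_*\le\rho_NMR$.*

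*Proof.* By scaling, assume $M=1$. Divide (4) by $p$, take $v=v_{k-1}$, and use Young's inequality in the form $\frac1p\|z-c_kv\|^p\ge\langle g_k,z-c_kv\rangle-\frac1q$. For all $z$, this gives

$$
\langle s_k,z\rangle-\frac1p\|z\|^p\le\frac{a_k}q\|s_{k-1}\|_*^q+b_kc_k\langle g_k,v_{k-1}\rangle+\frac{b_k}q.
$$

Maximizing over $z$ and using $\sigma_k=a_k\sigma_{k-1}+b_k$, we get

$$
\frac{\|s_k\|_*^q-\sigma_k}q\le a_k\frac{\|s_{k-1}\|_*^q-\sigma_{k-1}}q+b_kc_k\langle g_k,v_{k-1}\rangle.\tag{9}
$$

Convexity and (8) give

$$
\begin{aligned}
\sigma_k\epsilon_k-a_k\sigma_{k-1}\epsilon_{k-1}
&\le a_k\sigma_{k-1}\langle g_k,x_k-x_{k-1}\rangle+b_k\langle g_k,x_k-x_*\rangle\\
&=-h\,b_kc_k\langle g_k,v_{k-1}\rangle-b_k\langle g_k,x_*\rangle .
\end{aligned}\tag{10}
$$

Adding $h$ times (9) to (10) shows that

$$
\Psi_k:=\sigma_k\epsilon_k+\langle s_k,x_*\rangle+\frac hq\big(\|s_k\|_*^q-\sigma_k\big)
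$$

satisfies $\Psi_k\le a_k\Psi_{k-1}$. Convexity and $\|g_0\|_*\le1$ give $\Psi_0\le0$, so $\Psi_N\le0$. By Young's inequality and $(R/h)^p=\sigma_N$,

$$
\sigma_N\epsilon_N\le R\|s_N\|_*-\frac hq\|s_N\|_*^q+\frac hq\sigma_N\le\frac hp\sigma_N+\frac hq\sigma_N=h\sigma_N.\qquad∎
$$

The simplest way to enforce (8) is to make the second argument of the pairing zero.

> **Optimal subgradient method in $\ell_p$**
>
> Input: a $(\mathcal C_M,R)$-input $f$ and a horizon $N$. Set $x_0=0$.
>
> For $k=1,\dots,N$:
> $$x_k=\frac{a_k\sigma_{k-1}}{\sigma_k}\,x_{k-1}-\rho_NR\,\frac{b_kc_k}{\sigma_k}\,v_{k-1}.$$
>
> Output: $x_N$.

This method uses $N$ subgradients and stores two vectors. A line search removes its dependence on the parameters.

> **Optimal subgradient method in $\ell_p$ with an exact line search**
>
> Input: a convex function $f$. Set $x_0=0$.
>
> For $k=1,2,\dots$: let $x_k$ minimize $f$ on the line $\frac{a_k\sigma_{k-1}}{\sigma_k}x_{k-1}+\mathbb Rv_{k-1}$, and choose $f'(x_k)$ with $\langle f'(x_k),v_{k-1}\rangle=0$.

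The lines do not depend on $M$, and (8) now holds for every $h$.

**Corollary 1.** *On a $(\mathcal C_M,R)$-input, the first method satisfies $\epsilon_N\le\rho_NMR$ at its horizon. The second satisfies this bound for all $N$, without knowing $M$, $R$ or $N$.*

**Remark 2.** For $p=2$ we have $a_k=b_k=c_k=1$, and these are the two subgradient methods of [7]. Like those, they have the form of quasi-monotone methods [14]. The constant triple $(1,\beta_p,1)$, for $p>2$, expresses the usual uniform convexity of $\|\cdot\|^p$. The exact bound comes from allowing $a$ and $c$ to differ from $1$.

## 5 Lower complexity bounds

We now show that $\rho_N$ cannot be improved. The next lemma, proved in Appendix C, provides gradients that have a common descent direction and nearly vanish on every subspace a method can select.

**Lemma 4.** *Fix $N$, $\rho\in(0,\rho_N)$ and $\delta\in(0,1)$. For all large $d$, there are finitely valued random vectors $g_0,\dots,g_N,z\in\mathbb R^d$ with the following property. Let each $W_k$ be a subspace of dimension at most $N+1$ that is a function of $g_0,\dots,g_{k-1}$. Then, with probability at least $1-\delta$, for all $k\le N$,*

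$$
\|z\|\le1,\qquad\|g_k\|_*\le1,\qquad\langle g_k,z\rangle\ge\rho,\tag{11}
$$

$$
|\langle g_k,x\rangle|\le\delta\|x\|\quad\text{for all }x\in W_k.\tag{12}
$$

**Theorem 4.** *Fix $N$ and $\rho\in(0,\rho_N)$. For all large $d$, the following hold in $\ell_p^d$.*

1. *Every randomized $N$-step search method has expected error at least $\rho MR$ on some $(\mathcal C_M,R)$-input.*
2. *Every deterministic $N$-step search method has error at least $\dfrac{L(\rho R)^{1+\nu}}{64(N+1)^\nu}$ on some $(\mathcal H_{\nu,L},R)$-input.*

*Proof.* Fix $\rho'\in(\rho,\rho_N)$ and apply Lemma 4 with $\rho'$ and a small $\delta$ specified below. In the simulations that follow, a method that receives answers inconsistent with its input class is taken to choose $y_k=0$.

*Part 1.* Assume $M=R=1$. Choose $\gamma\in(0,1)$ and $\delta=\gamma^2/7$ so small that

$$(1-\delta)\big[(1-\gamma)\rho'-(N+1)\gamma\big]\ge\rho.$$

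Define

$$
f_k(x)=\max\Big\{\max_{i\le k}\big((1-\gamma)\langle g_i,x\rangle-i\gamma\big),\ \|x\|-3,\ -(1-\gamma)\rho'\Big\}.
$$

Under (11), $f_N$ is a $(\mathcal C_1,1)$-input with minimizer $-z$ and optimal value $-(1-\gamma)\rho'$.

Run a deterministic method, answering in round $k$ according to $f_k$. Then $W_k$ is a function of $g_0,\dots,g_{k-1}$. Suppose that (11) and (12) hold, and let $x\in W_k$. There are two cases.

- If $\|x\|>3/\gamma$, each of the pieces indexed by $i$ lies strictly below $\|x\|-3$, which is positive.
- If $\|x\|\le3/\gamma$, then $|\langle g_j,x\rangle|<\gamma/2$ for all $j\ge k$, because $W_k\subset W_j$. So every piece with index $j>k$ lies strictly below piece $k$.

In both cases $f_N=f_k$ near $x$. The simulation is therefore the true run on $f_N$. The same two cases show that $f_N\ge-(N+1)\gamma$ on $W_N$.

Thus, with probability at least $1-\delta$, the function $f_N$ is a valid input and the error is at least $(1-\gamma)\rho'-(N+1)\gamma$. The distribution of $f_N$ does not depend on the method. For a randomized method, averaging gives one valid input on which this error occurs with probability at least $1-\delta$. Errors are nonnegative, so part 1 follows.

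*Part 2.* Choose $\delta$ with $(\rho'-\delta)/(1+\delta)\ge\rho$. In round $k$, let $\tilde g_k$ be the vector nearest to $g_k$ in $\|\cdot\|_*$ among those that vanish on $W_k$, and put $\hat g_k=\tilde g_k/(1+\delta)$. Answer on $W_k$ by the formulas in part 1 of Lemma 2, using $\hat g_0,\dots,\hat g_k$. Again $W_k$ is a function of $g_0,\dots,g_{k-1}$.

Fix an outcome satisfying (11) and (12). By the Hahn–Banach theorem, $\|\tilde g_k-g_k\|_*$ equals the norm of the restriction of $g_k$ to $W_k$, so it is at most $\delta$. Hence $\|\hat g_k\|_*\le1$ and $\langle\hat g_k,z\rangle\ge\rho$.

Lemma 2 now supplies an input $f$. Since $W_k\subset U_k$ for every $k$, all the answers agree with $f$, and part 3 of that lemma bounds the error. ∎

The greedy methods are search methods with $y_0=0$ and $y_k=z_{k-1}$. Combining Theorems 2 and 4 with Corollary 1 gives the main result.

**Corollary 2.** *For every $1<p<\infty$ and every $N$, the minimax error over $(\mathcal C_M,R)$-inputs in $\ell_p^d$ is at most $\rho_NMR$, and converges to $\rho_NMR$ as $d\to\infty$. This holds for first-order methods with $N$ oracle calls and for $N$-step search methods, whether deterministic or randomized. The greedy method with rule (C) attains this value for all $N$ simultaneously.*

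In particular, for $1<p<2$ the mirror descent bound $MR/\sqrt{(p-1)N}$ has the optimal leading constant.

## 6 Conclusion

Two greedy rules that coincide in Euclidean space behave very differently outside it. Among the spaces $\ell_p^m(E)$, rule (S) retains the Euclidean rates only when the space is Euclidean. Rule (C) is exactly optimal on Lipschitz functions in every $\ell_p$ with $1<p<\infty$, and its searches can be eliminated at no loss.

Two points remain open. For smooth and Hölder-smooth functions, our upper and lower bounds differ by a large absolute factor, and we have not determined the exact risk when $p\ne2$. We have also not determined how large the dimension must be for the risk $\rho_NMR$ to be approached.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Write $\sigma=\sigma_{k-1}$. If $\mathbb EZ=1$, taking expectations in (2) gives

$$
\mathbb E|Z|^p\ge a+bD(Z).\tag{13}
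$$

Hence $a\sigma+b\le\sigma\mu(1/\sigma)$ for every admissible triple. We construct a triple for which equality holds.

The functional $D$ is concave in the law of $Z$, so $\mu$ is convex. It is also nondecreasing, with $\mu(0)=1$ and

$$
s\le\mu(s)\le(1+s^{1/p})^p.
$$

The left inequality follows from $D(Z)\le\mathbb E|Z|^p$. The right one follows by taking $Z=1\pm s^{1/p}$ with equal probabilities.

Let $a+bs$ be a supporting line of $\mu$ at $1/\sigma$. The properties above give $0\le b\le1$, $a\le1$, and $a=\mu(1/\sigma)-b/\sigma\ge0$. By homogeneity, every $Z$ satisfies

$$
\mathbb E|Z|^p\ge a|\mathbb EZ|^p+bD(Z)\ge a\big(1+p(\mathbb EZ-1)\big)+bD(Z),
$$

where the case $\mathbb EZ=0$ uses $b\le1$. With $H(t,c)=a(1+p(t-1))+b|t-c|^p-|t|^p$, this says

$$
\min_c\mathbb E\,H(Z,c)\le0\qquad\text{for every }Z.\tag{14}
$$

If $b=0$, any $c$ gives an admissible triple. Otherwise $H(t,\cdot)$ is convex and coercive, and by (14) each set $I_t=\{c:H(t,c)\le0\}$ is a nonempty compact interval.

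Suppose that $I_t\cap I_{t'}=\emptyset$. Then $\max\{H(t,\cdot),H(t',\cdot)\}$ has a positive minimum. By the optimality condition at its minimizer, some convex combination of the two functions has the same minimum. This contradicts (14) for a variable supported on $\{t,t'\}$.

The intervals therefore intersect pairwise, and so have a common point $c$. The triple $(a,b,c)$ is admissible and satisfies $a\sigma+b=\sigma\mu(1/\sigma)$. ∎

**Proof of Proposition 1.** The triple $(1,0,1)$ is admissible, so $\sigma_k$ is nondecreasing. The increments

$$
\sigma_k-\sigma_{k-1}=\max\{b-(1-a)\sigma_{k-1}:\ (a,b,c)\text{ admissible}\}
$$

are then nonincreasing, and they are at most $1=\sigma_0$. Hence $\sigma_k/(k+1)$ is nonincreasing. For $p=2$, the triple $(1,1,1)$ is admissible and $\sigma_k=k+1$.

For $p<2$, we use that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ on any $L_p$ space [2]. At the constant function $1$, this gives $\|Z\|_p^2\ge1+(p-1)\|Z-1\|_p^2$ whenever $\mathbb EZ=1$. Together with the choice $Z=1\pm t$, we obtain

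$$
1+(p-1)t^2\le\mu(t^p)^{2/p}\le1+(p-1)t^2+O(t^4),
$$

where the upper estimate is for $t\to0$. Taking $t=\rho_{k-1}$ in Lemma 1 shows that $\rho_k^{-2}-\rho_{k-1}^{-2}$ is at least $p-1$ and tends to $p-1$.

For $p>2$, the ratio defining $\beta_p$ is positive and continuous. It tends to $\infty$ at $1$ and to $1$ at $\pm\infty$, and it is below $1$ for large negative $t$. Thus $0<\beta_p<1$. Since $(1,\beta_p,1)$ is admissible,

$$\sigma_k-\sigma_{k-1}=b_k-(1-a_k)\sigma_{k-1}\ge\beta_p.$$

It follows that $\sigma_k\to\infty$, $a_k\to1$ and $b_k\ge\beta_p$. Setting $t=1$ in (2) then gives $c_k\to1$. For any limit point $b$ of $(b_k)$, the triple $(1,b,1)$ is admissible, so $b\le\beta_p$. Hence the increments tend to $\beta_p$. ∎

**Verification of Example 1.** Expanding both sides shows that

$$
P(t):=t^4-a(4t-3)-b(t-c)^4=\frac{\big(t^2+2uct-u(3+2u)c^2\big)^2}{1+u}.
$$

The triples are therefore admissible, with $a\le1$ following from $P(1)\ge0$.

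For $u>1/2$, the double roots $t_\pm=c\big(-u\pm\sqrt{3u(1+u)}\big)$ lie on opposite sides of $c$. At both roots $4P-tP'=0$, that is, $3a(t-1)=bc(t-c)^3$. So they also lie on opposite sides of $1$, and the mean-one variable $Z$ supported on them satisfies $\mathbb E(Z-c)^3=0$.

Consequently $D(Z)=\mathbb E(Z-c)^4$ and (13) is an equality. The triple is therefore optimal for $\sigma_{k-1}=1/D(Z)$. Finally, $D(Z)$ is continuous in $u$, tends to $0$ as $u\downarrow1/2$, and equals $\frac{2000}{21}\left(\frac{21}{61}\right)^4>1$ at $u=3$. Every value $\sigma_{k-1}\ge1$ is thus covered. ∎

## Appendix B. Proof of Lemma 2

Put $n=N+1$ and define

$$
\pi(t)=\begin{cases}0,&t\le0,\\(1+\frac1n)(1-e^{-t}),&0\le t\le\log(n+1),\\1,&t\ge\log(n+1),\end{cases}\qquad\phi(t)=\int_0^t\pi(s)\,ds .
$$

The function $\phi$ is convex, and the local Lipschitz constant of $\pi$ at $t$ is at most $1-\pi(t)+1/n$. Let $\theta=\int_0^\infty(1-\pi(s))\,ds\le1$. Then $\phi(t)\ge t-\theta$, with equality and $\pi(t)=1$ for $t\ge n$.

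For $u=(u_0,\dots,u_N)\in\mathbb R^n$, define

$$
F_n(u)=-2n,\qquad F_i(u)=u_i+\phi\big(F_{i+1}(u)-u_i\big),\quad i=N,\dots,0.
$$

The map $(s,t)\mapsto s+\phi(t-s)$ is convex and nondecreasing in $t$, so every $F_i$ is convex. With $\pi_i=\pi(F_{i+1}-u_i)$ and the standard basis vectors $e_i$,

$$
\nabla F_i=(1-\pi_i)e_i+\pi_i\nabla F_{i+1}.\tag{15}
$$

In particular, $\|\nabla F_i\|_1\le1$.

*Regularity.* Differentiate along a line whose direction has $\ell_\infty$ norm at most $1$. The first derivatives $\dot F_i$ are locally Lipschitz and bounded by $1$ in absolute value. By (15), almost everywhere,

$$
\ddot F_i\le\pi_i\ddot F_{i+1}+4(1-\pi_i+1/n).
$$

Downward induction gives $\ddot F_i\le4+4(n-i)/n$, so $\ddot F_0\le8$. As $F_0$ is convex, its gradient is $8$-Lipschitz from $\ell_\infty$ to $\ell_1$. Therefore

$$
\|\nabla F_0(u)-\nabla F_0(u')\|_1\le\min\{2,\,8\|u-u'\|_\infty\}\le2\cdot4^\nu\|u-u'\|_\infty^\nu.
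$$

Set

$$
\eta=\frac{\rho R}{4n},\qquad u_i=\frac{\langle g_i,x\rangle}\eta,\qquad f(x)=\frac{L\eta^{1+\nu}}{2\cdot4^\nu}F_0(u).
$$

Since $\|g_i\|_*\le1$, we have $f\in\mathcal H_{\nu,L}$.

*Minimizer.* We always have $F_i\ge F_{i+1}-\theta$. Hence $F_i\ge-3n$ for all $i$, and $F_0\ge-2n-n\theta$. At $x=-Rz$ all $u_i\le-4n$, so $F_{i+1}-u_i\ge n$ and $F_i=F_{i+1}-\theta$ for every $i$. Thus $-Rz$ is a minimizer, and $\min F_0=-2n-n\theta$.

*Parts 1 and 2.* On $U_k$ we have $u_k=\dots=u_N=0$. Hence $F_N=\dots=F_k=0$, $\pi_k=0$ and $\nabla F_k=e_k$. The rest of the recursion involves only $u_0,\dots,u_{k-1}$. With (15), this proves part 1 and the first claim of part 2. If also $u_i\le-4n$ for all $i<k$, then $\pi_i=1$ for these indices and $\nabla F_0=e_k$.

*Part 3.* On $U_N$ we have $F_0\ge F_N-N\theta\ge-n\theta$. Therefore

$$
f-f_*\ge\frac{L\eta^{1+\nu}}{2\cdot4^\nu}\cdot2n=\frac{L(\rho R)^{1+\nu}}{4\cdot16^\nu n^\nu}\ge\frac{L(\rho R)^{1+\nu}}{64\,n^\nu}.\qquad∎
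$$

## Appendix C. Proof of Lemma 4

We construct a single coordinate first, and then take independent copies.

Let $Z_0$ be a uniform random sign. Choose $Z_1,\dots,Z_N$, independent of each other and of $Z_0$, with $\mathbb EZ_k=1$ and $D(Z_k)\ge1/\sigma_{k-1}$. By Lemma 1, $\mathbb E|Z_k|^p$ is at least $\sigma_k/\sigma_{k-1}$ and can be made arbitrarily close to it. Put $P_{-1}=1$ and $P_k=Z_0\cdots Z_k$. We may thus arrange that

$$
\mathbb E|P_k|^p\ge\sigma_k\quad(0\le k\le N),\qquad\|P_N\|_p<1/\rho.
$$

Let $\tau_k$ minimize $\mathbb E|Z_k-\tau|^p$, so that $\mathbb E(Z_k-\tau_k)^{\langle p-1\rangle}=0$. Define

$$
Y_k=P_{k-1}(Z_k-\tau_k),\qquad G_k=Y_k^{\langle p-1\rangle}\big/\|Y_k\|_p^{p-1}.
$$

By independence, $\|Y_k\|_p^p=\mathbb E|P_{k-1}|^p\,D(Z_k)\ge1$, including for $k=0$. Moreover,

$$\|G_k\|_q=1,\qquad\mathbb E[G_k\mid Z_0,\dots,Z_{k-1}]=0.$$

Since $\mathbb EZ_j=1$ for $j>k$, it follows that

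$$
\mathbb E[G_kP_N]=\mathbb E[G_kP_k]=\mathbb E[G_kY_k]=\|Y_k\|_p\ge1.
$$

Choose $\lambda\in(0,1)$ with $\lambda^2/\|P_N\|_p>\rho$. Take $d$ independent copies of the whole construction, indexed by $j$, and set

$$
g_k=\lambda d^{-1/q}\big(G_k^{(j)}\big)_{j\le d},\qquad z=\frac{\lambda d^{-1/p}}{\|P_N\|_p}\big(P_N^{(j)}\big)_{j\le d}.
$$

By the law of large numbers, (11) holds with probability tending to $1$ as $d\to\infty$.

For (12), condition on all $Z_i^{(j)}$ with $i<k$. This fixes $W_k$. The coordinates of $g_k$ are then independent, centered, and bounded by $Kd^{-1/q}$, where $K$ does not depend on $d$. For a fixed $y$ with $\|y\|=1$, we have $\|y\|_2\le d^{\max\{0,1/2-1/p\}}$. Hence, conditionally,

$$
\mathbb E|\langle g_k,y\rangle|\le Kd^{-1/q}\|y\|_2\le Kd^{-\min\{1/q,\,1/2\}}.
$$

By Auerbach's lemma, $W_k$ has a basis of unit vectors in which every $x\in W_k$ has coordinates of absolute value at most $\|x\|$. Summing over this basis and applying Markov's inequality, we find that (12) fails at index $k$ with probability at most

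$$(N+1)\,K\,d^{-\min\{1/q,\,1/2\}}/\delta.$$

This tends to $0$ uniformly over the rules that select $W_k$. A union bound over $k$ completes the proof. ∎
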